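# Gaussian Approximation in Total Variation for Federated Linear Stochastic Approximation with Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the last iterate of federated linear stochastic approximation (FedLSA) is close to a Gaussian law in *total variation*, with no smoothness assumption on the data. The observations may take finitely many values, and the random matrices need not commute. The initial point must have a density, and the constant factor in the step size must avoid a small exceptional set. With $N$ agents and step size $\eta_t$ we obtain the optimal rate $\sqrt{\eta_t/N}$, together with expansions of every order. For polynomial schedules the exceptional set has Hausdorff dimension zero. For almost every small constant step size the stationary law is absolutely continuous, and this also holds for nonlinear strongly convex SGD. These results extend the Erdős–Kahane absolute continuity theorem for Bernoulli convolutions to non-commuting and nonlinear recursions in any dimension. We also show that exceptional step sizes exist.

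## 1 Introduction

FedLSA lets several agents solve a linear system from their own data streams while communicating only occasionally [Mangold et al., 2024]. Inference for its output rests on Gaussian approximation. Levin et al. [2026] recently bounded the approximation error of the last iterate by $\sqrt{\eta_t/N}+\sqrt{N\eta_t}\,H_t$, where $H_t$ is the number of local steps. Their bound concerns probabilities of convex sets.

Such a bound does not tell us whether the iterate can be replaced by a Gaussian vector in an arbitrary decision rule. A law can be close to a Gaussian on all convex sets and still live on a set of measure zero. This possibility is real for discrete data, as in temporal-difference learning on a finite state space or SGD on a finite data set. Normalized sums of i.i.d. discrete variables never converge in total variation [Prokhorov, 1952], and stationary laws of SGD have been studied as fractal measures [Camuto et al., 2021].

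The question is delicate even for the recursion $\theta_t=(1-\eta)\theta_{t-1}\pm\eta$. Its stationary law is a Bernoulli convolution. Erdős [1940] proved that this law has a density for almost every small $\eta$. To our knowledge, it is still open whether it has one for every small $\eta$. His proof factorizes the characteristic function, and no such factorization is available for non-commuting random matrices or nonlinear updates.

In this paper we answer the question for general FedLSA, for almost every step size. Our contributions are the following.

- We show that FedLSA forgets a smooth initial law exponentially fast in total variation (Theorem 1). No minorization condition is needed.
- We prove Gaussian approximation in total variation at rate $\sqrt{\eta_t/N}$, with constants free of $N$ and $H_t$, and expansions of every order (Theorem 2). This covers constant step sizes and decreasing step sizes with a growing number of local steps.
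- We prove that the stationary law is absolutely continuous for almost every small step size, for FedLSA (Corollary 1) and for nonlinear recursions (Theorem 3).
- We show that the rate is optimal and that the exceptional step sizes cannot be removed from Theorem 2 (Proposition 1).

**Notations and definitions.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The $L^1$ norm of a function, or the total mass of a signed measure, is $\|\cdot\|_1$, and $\mathsf d_{\rm TV}(\nu,\nu')=\frac12\|\nu-\nu'\|_1$. With $\langle x\rangle=(1+|x|^2)^{1/2}$, set
$$\|f\|_{p,r}=\max_{j\le r}\sup_x\langle x\rangle^{p+j}|\nabla^jf(x)|,\qquad \|f\|_{(r)}=\|f\|_{r,r}.$$
A function is *Schwartz* if all these norms are finite. We write $F_\#f$ for the image of the signed density $f$ under a map $F$. The *transfer operator* of a random map $F$ is $f\mapsto\mathbb E[F_\#f]$; it does not increase $\|\cdot\|_1$. The density of $\mathcal N(0,\delta^2I)$ is $\chi_\delta$, and $[u^j]$ extracts the $j$-th Taylor coefficient in $u$.

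## 2 Related Work

**Gaussian approximation for stochastic approximation.** Convex-distance bounds for averaged LSA are given by Samsonov et al. [2024] and Butyrin et al. [2026]. Federated results are due to Bonnerjee et al. [2025] and Levin et al. [2026]. For constant step sizes, Dieuleveut et al. [2020] and Wang et al. [2026] work in Wasserstein distance. The total variation results known to us, such as those of Yu et al. [2021] and Konakov et al. [2023], assume that the noise has a density or an absolutely continuous component.

**Absolute continuity of stationary measures.** Kahane [1971] showed that the dimension of Erdős's exceptional set tends to zero as the contraction ratio tends to one. Solomyak [1995] and Shmerkin [2014] treated all ratios above $1/2$, and Saglietti et al. [2018] treated unequal ratios on the line. In higher dimension there are results for similarities under spectral gap or separation hypotheses [Lindenstrauss and Varjú, 2016; Kittle and Kogler, 2024]. For affine maps there are results with generic or randomly perturbed translations [Jordan et al., 2007]. Here the data are fixed and arbitrary, and only one scalar parameter varies.

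**Origin of the tools.** Combining nearly full dimension with a small gain of regularity is the strategy of Shmerkin [2014], who obtains the gain from a convolution factor. We obtain it from the velocity averaging principle of kinetic theory [Golse et al., 1988], with the step size as time and the derivative of the iterate as velocity. We have not seen this use of the principle before.

## 3 Federated LSA Setting

**Stochastic estimation.** Agent $c\in\{1,\dots,N\}$ observes $\mathbf A^c(Z)\in\mathbb R^{d\times d}$ and $\mathbf b^c(Z)\in\mathbb R^d$ for $Z\sim\pi_c$. Their means are $\bar{\mathbf A}^c$ and $\bar{\mathbf b}^c$. Let $\bar{\mathbf A}$ and $\bar{\mathbf b}$ be the averages over agents, and let $\theta_\star$ solve $\bar{\mathbf A}\theta_\star=\bar{\mathbf b}$.

**A1.** The samples $Z^c_{t,h}\sim\pi_c$ are independent, $\|\mathbf A^c(z)\|\le1$ and $|\mathbf b^c(z)|\le C_b$. For some $\lambda>0$,
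$$\Sigma_*:=\frac1N\sum_c\operatorname{Cov}\big(\mathbf A^c(Z)\theta_\star-\mathbf b^c(Z)\big)\succeq\lambda I.$$

**A2.** There are $a>0$ and $\eta_\infty\in(0,1/2]$ such that $\|I-\eta\bar{\mathbf A}\|\le1-a\eta$ for $0<\eta\le\eta_\infty$.

The bound $\|\mathbf A^c\|\le1$ is a normalization, and up to it A1–A2 follow from the assumptions of Levin et al. [2026]. They imply $a\le1$ and $\|\bar{\mathbf A}^{-1}\|\le1/a$.

**Federated LSA algorithm.** The initial point $\theta_0$ is independent of the data. In round $t$ each agent starts from $\theta^c_{t,0}=\theta_{t-1}$ and computes
$$\theta^c_{t,h}=\theta^c_{t,h-1}-\eta_t\big(\mathbf A^c(Z^c_{t,h})\theta^c_{t,h-1}-\mathbf b^c(Z^c_{t,h})\big),\qquad h=1,\dots,H_t.$$
The server sets $\theta_t=N^{-1}\sum_c\theta^c_{t,H_t}$. Thus $\theta_t=\Phi_t(\theta_{t-1})$ for independent random affine maps $\Phi_t$, whose linear parts we denote by $\Gamma_t$.

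**Step sizes.** Fix a positive nonincreasing sequence $(\bar\eta_t)_{t\ge0}$, and let $\eta_t=v\bar\eta_t$ with a deterministic factor $v\in[1/2,1]$. Put
$$\varepsilon_t=\sqrt{\bar\eta_t/N},\qquad\tau_t=\bar\eta_tH_t,\qquad\beta_t=\bar\eta_t(H_t-1),\qquad T_{s,t}=\sum_{s<i\le t}\tau_i.$$

**S($\beta$).** For all $t\ge1$: $\ \tau_t\le\eta_\infty$, $\ \varepsilon_t\le\beta$, $\ \beta_t\le\beta$, and $\ \bar\eta_{t-1}/\bar\eta_t\le1+\beta\tau_t$.

This allows one agent with small steps. When $H_t=1$, it also allows many agents with steps of order one.

To measure sets of factors $v$, call a probability measure $\omega$ on $[1/2,1]$ *$\kappa$-regular* if $\omega(J)\le C_\omega|J|^\kappa$ for all intervals $J$. The uniform measure is $\kappa$-regular for every $\kappa\le1$. By Frostman's lemma, a Borel set that is null for all $\kappa$-regular measures has Hausdorff dimension at most $\kappa$. The algorithm does not randomize $v$: every distance below is computed for a fixed $v$ and only then integrated.

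## 4 Gaussian Approximation

### 4.1 Gaussian approximation framework

The approximating law is $\mathcal N(\mu_t,\Sigma_t)$, where $\mu_0=\theta_\star$, $\Sigma_0=\varepsilon_0^2I$, and
$$\mu_t=\mathbb E\,\Phi_t(\mu_{t-1}),\qquad\Sigma_t=(\mathbb E\Gamma_t)\Sigma_{t-1}(\mathbb E\Gamma_t)^\top+\operatorname{Cov}\Phi_t(\mu_{t-1}).$$
The normalized error $x_t=(\theta_t-\mu_t)/\varepsilon_t$ satisfies
$$x_t=M_tx_{t-1}+\zeta_t,\qquad M_t=\frac{\varepsilon_{t-1}}{\varepsilon_t}\Gamma_t,\qquad\zeta_t=\frac{\Phi_t(\mu_{t-1})-\mu_t}{\varepsilon_t}.\tag{1}$$

Let $P_t$ be the transfer operator of (1). Let $\bar P_t$ be the operator obtained by replacing $M_t$ with $G_t=\mathbb EM_t$, and $\zeta_t$ with a centered Gaussian vector of the same covariance. We write $P_{s,t}=P_t\cdots P_{s+1}$, and likewise for other products. The normalized version of $\mathcal N(\mu_t,\Sigma_t)$ has density $\phi_t=\bar P_{0,t}\chi_1$.

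The operators $P_t$ and $\bar P_t$ are close on smooth functions. The difficulty is to show that these errors do not accumulate in $L^1$. This is the content of the first theorem.

**Theorem 1 (Mixing in total variation).** Assume A1 and A2, and let $\kappa\in(0,1]$. There are $\beta>0$, $r$ and $C$, depending only on $(\kappa,d,a,\lambda,C_b)$, with the following property. Under S($\beta$), the quantity
$$\Lambda_{s,t}(v)=\sup\Big\{\|P_{s,t}f\|_1:\ \textstyle\int f=0,\ \|f\|_{(r)}\le1\Big\}$$
satisfies, for all $0\le s\le t$ and all $\kappa$-regular $\omega$,
$$\int\Lambda_{s,t}(v)\,\omega(dv)\le CC_\omega\,e^{-c_\kappa T_{s,t}},\qquad c_\kappa=\kappa a/128.$$

**Proof sketch.** The iterate and its first $m$ derivatives in $v$ follow a larger linear recursion. Its Gaussian counterpart is nondegenerate, because each derivative weights past noise by a further power of its age. From that Gaussian law we build a supersolution. It shows that the joint density grows at most like $e^{\alpha T_{s,t}}$, where $\alpha$ is as small as we wish.

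A small change of $v$ moves the iterate along its derivative. Velocity averaging therefore turns the bound on the joint density into a fractional derivative of the density of the iterate, for most $v$. This controls fine scales, and contraction of the trajectories controls coarse scales. The full proof is in Appendix B.

### 4.2 Last iterate Gaussian approximation

Define correction terms by $\phi^{(0)}_t=\phi_t$ and, for $j\ge1$,
$$\phi^{(j)}_t=\sum_{s=1}^t\bar P_{s,t}(P_s-\bar P_s)\phi^{(j-1)}_{s-1}.$$

**Theorem 2.** Assume A1 and A2, and let $\kappa\in(0,1]$ and $K\ge1$. There are $\beta>0$, $r$ and $C$, depending only on $(\kappa,K,d,a,\lambda,C_b)$, such that the following holds under S($\beta$). Let $x_0$ have a Schwartz density $f_0$, and let $f_t$ be the density of $x_t$. Then $\|\phi_t^{(j)}\|_{(r)}\le C\varepsilon_t^j$ for $j<K$, and for every $t$ and every $\kappa$-regular $\omega$,
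$$\int\Big\|f_t-\sum_{j<K}\phi_t^{(j)}\Big\|_1\omega(dv)\le CC_\omega\Big(\varepsilon_t^K+\|f_0\|_{(r)}e^{-c_\kappa T_{0,t}}\Big).$$
In particular,
$$\int\mathsf d_{\rm TV}\big(\mathcal L(\theta_t),\mathcal N(\mu_t,\Sigma_t)\big)\,\omega(dv)\le CC_\omega\Big(\sqrt{\bar\eta_t/N}+\|f_0\|_{(r)}e^{-c_\kappa T_{0,t}}\Big).$$

For $\theta_0\sim\mathcal N(0,I)$ we have $\|f_0\|_{(r)}\le C\varepsilon_0^{-r}$. The transient term is then negligible once $T_{0,t}\ge C\log(1/\varepsilon_t)$, which is the order of burn-in needed for the mean squared error. Some smoothness of $\theta_0$ is necessary, since a deterministic start with discrete data gives a discrete iterate.

We now specialize to the two schedules of Levin et al. [2026].

**Corollary 1 (Constant step size).** Assume A1 and A2. Let $\bar\eta_t=\bar\eta$ and $H_t=H$ satisfy S($\beta$), with $\beta$ given by Theorem 2 for $(\kappa,K+1)$. Let $\nu_v$ be the stationary law, $\mathcal N_v=\lim_t\mathcal N(\mu_t,\Sigma_t)$, and $\varepsilon=\sqrt{\bar\eta/N}$.

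1. For $v$ outside a set of Hausdorff dimension at most $\kappa$, the law $\nu_v$ is absolutely continuous. Moreover, $\mathsf d_{\rm TV}(\mathcal L(\theta_t),\nu_v)\to0$ for every initial law with a density, exponentially fast if the density is Schwartz.
2. For $v$ outside a set of Lebesgue measure at most $C\varepsilon^K$, we have $\mathsf d_{\rm TV}(\nu_v,\mathcal N_v)\le C\varepsilon$.

Applying this on dyadic intervals shows that, for any $N$ and $H$, the stationary law has a density for almost every sufficiently small step size.

**Corollary 2 (Decreasing step size).** Assume A1 and A2. Let $\eta_t=\eta(1+t)^{-\gamma_\eta}$ and $H_t=\lceil H(1+t)^{\gamma_H}\rceil$, where $\gamma_H\ge0$ and $\gamma=\gamma_\eta-\gamma_H\in(0,1)$. Let $\Sigma_\infty$ solve $\bar{\mathbf A}\Sigma_\infty+\Sigma_\infty\bar{\mathbf A}^\top=\Sigma_*/N$. For all $\eta\in(0,\eta_\infty/(H+1)]$ outside a set of Hausdorff dimension zero, and every Schwartz initial density,
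$$\mathsf d_{\rm TV}\big(\mathcal L(\theta_t),\mathcal N(\mu_t,\Sigma_t)\big)=O(t^{-\gamma_\eta/2}),$$
$$\mathsf d_{\rm TV}\big(\mathcal L(\theta_t),\mathcal N(\theta_\star,\eta_t\Sigma_\infty)\big)=O\big(t^{\gamma_H-\gamma_\eta/2}+t^{\gamma-1}\big).$$

The last rate in $t$ is the one given by Theorem 3 and Proposition 1 of Levin et al. [2026] for convex sets. Here it holds over all Borel sets.

**Lower bound.** Three scalar examples show the limits of these results.

**Proposition 1.** Let $d=1$, $H_t=1$ and $\mathbf A^c\equiv1$, and let all $\mathbf b^c(Z)$ have the same bounded law with mean zero and variance one.

1. If this law has nonzero third moment, there is $c_0>0$ such that, for $\eta\le1/2$ and $\eta/N\le c_0$, the stationary law is at total variation distance at least $c_0\sqrt{\eta/N}$ from every Gaussian law.
2. If $\mathbf b^c=\pm1$ and $\eta=(3-\sqrt5)/2$, the stationary law is singular for every $N$.
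3. If $\mathbf b^c=\pm1$ and $N=1$, then for every $\beta>0$ there is a schedule $\bar\eta_t\sim t^{-1/2}/2$ satisfying S($\beta$) with the following property. For $v=1$ and Gaussian $\theta_0$, $\liminf_t\mathsf d_{\rm TV}(\mathcal L(\theta_t),\mathcal N(\mu_t,\Sigma_t))>0$.

**Discussion.** For large $N$, the second example satisfies all hypotheses of Corollary 1 with $\bar\eta=1/2$. Its distance to the Gaussian law is $O(N^{-1/2})$ on convex sets, by the Berry–Esseen theorem, but equals one in total variation. Hence total variation bounds cannot follow from moment and stability conditions alone. They depend on arithmetic properties of the step size.

## 5 Nonlinear Stochastic Approximation

The method does not depend on linearity. Consider $\theta_t=\theta_{t-1}-\eta U(\theta_{t-1},Z_t)$ with i.i.d. $Z_t$.

**A3.** Each $U(\cdot,z)$ is $C^2$, with $\|\nabla U\|\le1$ and $x^\top\nabla U\,x\ge2a|x|^2$ for some $a>0$. The quantities $|\nabla^2U|$ and $|U(0,z)|$ are uniformly bounded. At the root $\theta_\star$ of $\mathbb EU(\cdot,Z)$, the matrix $\Sigma_*=\operatorname{Cov}U(\theta_\star,Z)$ is invertible.

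After rescaling, this covers SGD for ridge-regularized logistic regression on any finite data set whose gradients at the optimum span $\mathbb R^d$. Define $\Sigma_\infty$ as before, with $N=1$ and $\bar{\mathbf A}=\mathbb E\nabla U(\theta_\star,Z)$.

**Theorem 3.** Under A3 there are $\eta_*>0$ and $C$ such that the stationary law $\nu_\eta$ is absolutely continuous for almost every $\eta\le\eta_*$. For every $\bar\eta\le\eta_*$,
$$\frac2{\bar\eta}\int_{\bar\eta/2}^{\bar\eta}\mathsf d_{\rm TV}\big(\nu_\eta,\mathcal N(\theta_\star,\eta\Sigma_\infty)\big)\,d\eta\le C\sqrt{\bar\eta}\,\log(1/\bar\eta).$$

In particular, the Hausdorff dimension of the stationary law, which enters the generalization bounds of Camuto et al. [2021], equals $d$ for almost every small step size under A3.

## 6 Conclusion

For typical step sizes, the Gaussian approximation of FedLSA holds for all events, even with discrete data, and keeps the linear speed-up in the number of agents. Our constants depend on the dimension and are not intended for numerical use. We cannot certify an individual step size; certifying all small ones would settle the problem on Bernoulli convolutions recalled in the introduction. Markovian data and total variation bounds for the multiplier bootstrap are not treated here.

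# Appendix

Constants $C,c_0>0$ may depend on $(d,a,\lambda,C_b)$ and on the orders of the jets, norms and moments involved. They do not depend on $N$, $v$, the round, the schedule or $\beta$. We take $\beta$ sufficiently small and drop the index $t$ when a single round is considered.

## A. Estimates for One Round

### A.1 The recursion for derivatives in the step size

Fix $v_0\in[1/2,1]$ and write $v=v_0+\sigma u$, where $\sigma=a/50$. Then $M_t$, $\zeta_t$ and $\mu_t$ are polynomials in $u$, which we also evaluate at complex $u$.

Fix $m\ge0$ and put $D=(m+1)d$. We identify a *jet* $\mathbf x=(\mathbf x_0,\dots,\mathbf x_m)\in\mathbb R^D$ with the polynomial $\mathbf x(u)=\sum_ju^j\mathbf x_j$. Truncating $M_t(u)\mathbf x(u)+\zeta_t(u)$ at degree $m$ defines an affine map
$$\mathbf x\mapsto\mathbf M_t\mathbf x+\boldsymbol\zeta_t.$$
Define $\mathbf G_t$, $\mathbf P_t$ and $\bar{\mathbf P}_t$ from this map as in Section 4.1. For $m=0$ we recover (1) at $v=v_0$.

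Also set
$$\zeta^\circ_t=-\varepsilon_t\sum_{c,h}\big(\mathbf A^c(Z^c_{t,h})\theta_\star-\mathbf b^c(Z^c_{t,h})\big).$$
This vector is centered and has covariance $\tau_t\Sigma_*$, because $NH_t\varepsilon_t^2=\tau_t$.

**Lemma 1.** For complex $|u|\le1$ the following hold.

(a) $\|M_t-I\|\le\frac32\tau_t\le\frac34$, $\ \|M_t^{-1}\|\le e^{3\tau_t}$ and $\|G_t\|\le1-a\tau_t/3$.

(b) Replacing one sample changes $M_t$ by at most $C\varepsilon_t^2$ and $\zeta_t$ by at most $C\varepsilon_t$. The mixed second difference of $\zeta_t$ in two samples is at most $C\varepsilon_t\bar\eta_t$, and vanishes if they belong to different agents. For each $k$, $\|\zeta_t\|_{L^k}\le C\sqrt{\tau_t}$ and $\|M_t-G_t\|_{L^k}\le C\varepsilon_t\sqrt{\tau_t}$.

(c) $|\mu_t-\theta_\star|\le C\beta$, $\ \|G_t-I+v\tau_t\bar{\mathbf A}\|\le C\beta\tau_t$, and
$$\|\zeta_t-v\zeta_t^\circ\|_{L^2}\le C\sqrt{\tau_t}\,\big(\beta_t+|\mu_{t-1}-\theta_\star|\big).$$

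(d) $\mathbb E|M_tx|^2\le e^{-a\tau_t/2}|x|^2$ for all $x$.

Parts (a) and (b) also hold for $\mathbf M_t$, $\mathbf G_t$ and $\boldsymbol\zeta_t$.

*Proof.* Expand the products defining $\Phi_t$, and use $\sum_c(\bar{\mathbf A}^c\theta_\star-\bar{\mathbf b}^c)=0$. For complex $|v|\le2$ this gives
$$\|\Gamma_t-I\|\le e^{|v|\tau_t}-1,\qquad\|\mathbb E\Gamma_t-I+v\tau_t\bar{\mathbf A}\|+|\mathbb E\Phi_t(\theta_\star)-\theta_\star|\le C\tau_t\beta_t.\tag{2}$$
Cauchy's estimate on $|v-v_0|=1$ yields $\|[u^j]\Gamma\|\le4\tau\sigma^j$ for $j\ge1$. These norms sum to at most $a\tau/10$. At $u=0$ we have $\|\Gamma-I\|\le1.3\tau$ and $\|\mathbb E\Gamma\|\le1-a\tau/2+C\beta\tau$. Since $1\le\varepsilon_{t-1}/\varepsilon_t\le1+\beta\tau$, part (a) follows. The same bounds hold for jets, because $\mathbf M=\sum_jS^j\otimes[u^j]M$ with $S$ the shift matrix.

By (2),
$$|\mu_t-\theta_\star|\le(1-a\tau_t/3)|\mu_{t-1}-\theta_\star|+C\tau_t\beta_t.\tag{3}$$
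Together with (2), this proves the first two claims of (c).

Now start the local iterates at $\mu_{t-1}$. Changing $Z^c_{t,h}$ from $z'$ to $z$ changes $\zeta_t$ by
$$-v\varepsilon\prod_{h'>h}\big(I-v\bar\eta\mathbf A^c(Z^c_{t,h'})\big)\Big\{\big(\mathbf A^c(z)-\mathbf A^c(z')\big)\theta^c_{t,h-1}-\big(\mathbf b^c(z)-\mathbf b^c(z')\big)\Big\}.$$
This is $O(\varepsilon)$. Another sample of the same agent changes the product or $\theta^c_{t,h-1}$ by $O(\bar\eta)$. The corresponding change of $M_t$ is $O(\bar\eta/N)=O(\varepsilon^2)$. There are $NH=\tau/\varepsilon^2$ samples, so the bounded differences inequality gives the moment bounds in (b). Cauchy's formula on $|u|=1$ transfers (b) to jets.

In the last display the product is $I+O(\beta_t)$, and $\theta^c_{t,h-1}=\mu_{t-1}+O(\beta_t)$. Hence the centered vector $\zeta_t-v\zeta_t^\circ$ has differences at most $C\varepsilon(\beta_t+|\mu_{t-1}-\theta_\star|)$. This completes (c). Finally, (d) follows from $\mathbb E|Mx|^2=|Gx|^2+\mathbb E|(M-G)x|^2$. ∎

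### A.2 Comparison with a Gaussian round

**Lemma 2.** For all $p,r\ge0$,
$$\|(\mathbf P_t-\bar{\mathbf P}_t)f\|_{p,r}\le C\tau_t\varepsilon_t\|f\|_{p,r+3}.$$

*Proof.* Let $\|f\|_{p,r+3}=1$. Fix $y$ and a partial derivative $\partial_y^j$ of order $j\le r$, and set
$$\psi(M,z)=\langle y\rangle^{p+j}\,\partial_y^j\big[|\det M|^{-1}f(M^{-1}(y-z))\big].$$
On the convex set $\|M-I\|\le3/4$, the derivatives of $\psi$ of order at most three are bounded by $C\langle z\rangle^{p+r}$, uniformly in $y$. Indeed, each factor $y-z$ produced by differentiating in $M$ comes with one more derivative of $f$, and $\langle y\rangle\le2\langle y-z\rangle\langle z\rangle$.

We first replace $\mathbf M$ by $\mathbf G$. The term $\partial_M\psi(\mathbf G,0)(\mathbf M-\mathbf G)$ has mean zero. By Lemma 1(b),
$$|\mathbb E\psi(\mathbf M,\boldsymbol\zeta)-\mathbb E\psi(\mathbf G,\boldsymbol\zeta)|\le C\,\mathbb E\big[\|\mathbf M-\mathbf G\|\,(\|\mathbf M-\mathbf G\|+|\boldsymbol\zeta|)\,\langle\boldsymbol\zeta\rangle^{p+r}\big]\le C\tau\varepsilon.$$

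Next we replace $\boldsymbol\zeta$ by Lindeberg's method. Enumerate the $n=NH$ samples, and let $S_i$ be the Doob martingale of $\boldsymbol\zeta$. Its increments are $O(\varepsilon)$; let $V_i$ be their conditional covariances. Take independent $Y_i\sim\mathcal N(0,\mathbb EV_i)$, and put $\psi_i(z)=\mathbb E\psi(\mathbf G,z+\sum_{l>i}Y_l)$. Telescoping and Taylor's formula give
$$\mathbb E\psi(\mathbf G,\boldsymbol\zeta)-\mathbb E\psi\Big(\mathbf G,\sum_iY_i\Big)=\sum_{i=1}^n\Big\{\tfrac12\mathbb E\operatorname{tr}\big[(V_i-\mathbb EV_i)\nabla^2\psi_i(S_{i-1})\big]+O(\varepsilon^3)\Big\}.$$

Write each covariance on the right as a sum of expected products of Doob increments. By Lemma 1(b), $V_i$ has at most $H$ nonzero increments, each bounded by $C\varepsilon^2\bar\eta$. The increments of $\nabla^2\psi_i(S_{i-1})$ have $L^1$ norm at most $C\varepsilon$. So each covariance is $O(H\bar\eta\varepsilon^3)=O(\varepsilon^3)$. The total is $O(n\varepsilon^3)=O(\tau\varepsilon)$. ∎

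## B. Mixing in Total Variation

### B.1 Nondegeneracy of the Gaussian jet

Let
$$\mathbf W_{s,t}=\sum_{s<i\le t}\mathbf G_{i,t}\operatorname{Cov}(\boldsymbol\zeta_i)\,\mathbf G_{i,t}^\top.$$

**Lemma 3.** We have $\mathbf W_{s,t}\preceq CI$, and $\mathbf W_{s,t}\succeq c_0I$ if $T_{s,t}\ge2m+2$. Consequently, for all $s\le t$,
$$c_0I\preceq\mathbf G_{s,t}\mathbf G_{s,t}^\top+\mathbf W_{s,t}\preceq CI.$$

*Proof.* The upper bounds follow from Lemma 1(a,b). For $T_{s,t}\le2m+2$, the last lower bound follows from $\|\mathbf G_{s,t}^{-1}\|\le e^{3T_{s,t}}$. It remains to bound $\mathbf W_{s,t}$ from below. By increasing $s$, we may assume $2m+1<T_{s,t}\le2m+2$.

On this window S($\beta$) gives $|\tau_i-\tau_t|\le C\beta$, since $\tau_i=\bar\eta_i+\beta_i$. Put
$$L(u)=\tau_t^{-1}\log\big(I-\tau_t(v_0+\sigma u)\bar{\mathbf A}\big).$$
The map $\tau\mapsto\tau^{-1}\log(I-\tau v\bar{\mathbf A})$ is Lipschitz on $(0,1/2]$. Lemma 1(c) therefore gives $G_i(u)=e^{\tau_iL(u)}+O(\beta\tau_i)$. Hence, uniformly for $|u|\le1$,
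$$\big\|G_{i,t}(u)\zeta_i(u)-(v_0+\sigma u)\,e^{T_{i,t}L(u)}\zeta_i^\circ\big\|_{L^2}\le C\beta\sqrt{\tau_i}.\tag{4}$$

For a unit vector $w=(w_0,\dots,w_m)$, define the row vector
$$\Pi(T)=\sum_{j=0}^mw_j^\top[u^j]\Big\{(v_0+\sigma u)\,e^{T(L(u)-L(0))}\Big\}.$$
This is a polynomial in $T$ of degree at most $m$. Its coefficient of $T^j$ is $v_0w_j^\top L'(0)^j/j!$ plus a bounded linear function of $w_{j+1},\dots,w_m$. The matrix $L'(0)=-\sigma\bar{\mathbf A}(I-\tau_tv_0\bar{\mathbf A})^{-1}$ has a bounded inverse. By triangularity, the coefficient vector of $\Pi$ has norm at least $c_0$.

The matrices $L(u)$ commute with each other. Thus (4), Cauchy's formula and $\operatorname{Cov}\zeta_i^\circ\succeq\lambda\tau_iI$ give
$$(w^\top\mathbf W_{s,t}w)^{1/2}\ge c_0\Big(\sum_{s<i\le t}\tau_i|\Pi(T_{i,t})|^2\Big)^{1/2}-C\beta.$$
The sum equals $\int_0^{T_{s,t}}|\Pi(\ell(y))|^2dy$, where $\ell(y)$ is the largest point $T_{i,t}$ not exceeding $y$. Note that $y-1/2\le\ell(y)\le y$. For $y\in[0,1]$, the $m+1$ points $\ell(y+2k)$, $0\le k\le m$, are $1$-separated and lie in $[0,2m+1]$. Lagrange interpolation gives $\sum_k|\Pi(\ell(y+2k))|^2\ge c_0$. Integrate over $y\in[0,1]$ and take $\beta$ small. ∎

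### B.2 Growth of the joint density

Write $q(\mathbf x)=\langle\mathbf x\rangle^{-p}$, and fix $p\ge8(3D+4)/a$.

**Lemma 4.** Let $\tau\le1/2$, and let $F$ be a random $C^1$ diffeomorphism of $\mathbb R^D$ such that
$$|F(x)-F(0)|\le(1-a\tau/3)|x|,\qquad|\det\nabla F|\ge e^{-3D\tau}.$$
Suppose that $F(0)$ is centered and $\|F(0)\|_{L^k}\le C_k\sqrt\tau$ for every $k$. Then there are $C$ and $R$, independent of $\tau$, such that
$$\mathbb E[F_\#q](y)\le(1-\tau)q(y)+C\tau\mathbf 1_{\{|y|\le R\}}.$$

*Proof.* Put $\varrho=1+a\tau/3$. Then $|F^{-1}(y)|\ge\varrho|y-F(0)|$. Taylor's formula in $F(0)$ gives
$$\mathbb E[F_\#q](y)\le e^{3D\tau}\,\mathbb Eq\big(\varrho(y-F(0))\big)\le e^{3D\tau}q(\varrho y)+C\tau\langle y\rangle^{-2}q(y).$$
For $|y|\ge1$ we have $\langle\varrho y\rangle^2\ge\varrho\langle y\rangle^2$. The first term is then at most
$$e^{(3D-pa/8)\tau}q(y)\le e^{-4\tau}q(y)\le(1-\tfrac32\tau)q(y).$$
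This proves the claim for $|y|>R$ with $R$ large. For $|y|\le R$, use $q(\varrho y)\le q(y)\le1$. ∎

**Proposition 2.** For every $\alpha>0$ there are $\beta>0$ and $C_\alpha$ such that, under S($\beta$),
$$\mathbf P_{s,t}\,q\le C_\alpha e^{\alpha T_{s,t}}q\qquad\text{pointwise}.$$

*Proof.* Let $\boldsymbol\phi_s$ be the standard Gaussian density on $\mathbb R^D$, and let $\boldsymbol\phi_t=\bar{\mathbf P}_{s,t}\boldsymbol\phi_s$. By Lemma 3, $\|\boldsymbol\phi_t\|_{p,3}\le C$ and $\boldsymbol\phi_t\ge c_0$ on $\{|y|\le R\}$. Also $\|q\|_{p,3}\le C$. Lemma 2, together with Lemma 4 applied to $\bar{\mathbf P}_t$, gives
$$\mathbf P_t\boldsymbol\phi_{t-1}\le\boldsymbol\phi_t+C\tau_t\varepsilon_tq,\qquad\mathbf P_tq\le(1-\tau_t+C\tau_t\varepsilon_t)q+C\tau_t\boldsymbol\phi_t.\tag{5}$$
Choose $\rho=\min(1,\alpha/C)$, and then $\beta\le\rho/(2C)$. By (5),
$$\mathbf P_t(\boldsymbol\phi_{t-1}+\rho q)\le(1+\alpha\tau_t)(\boldsymbol\phi_t+\rho q).$$
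Iterate this inequality, using positivity of $\mathbf P_t$ and $\boldsymbol\phi_t\le Cq$. ∎

### B.3 Velocity averaging

**Lemma 5.** Let $m\ge1$ and $|g|\le q$ on $\mathbb R^D$. Let $g_u$ be the image of $g$ under $\mathbf x\mapsto\mathbf x(u)$. Let $\omega$ be a measure on $[-1,1]$ with $\omega(J)\le C_\omega|J|^\kappa$ for all intervals $J$, where $\kappa\in(0,1]$. Then, for $\delta\le1$,
$$\int\|g_u-g_u*\chi_\delta\|_1^4\,\omega(du)\le CC_\omega\delta^\kappa.$$

*Proof.* Let $\tilde g$ be the Fourier transform of $g$ in $\mathbf x_0$. Fix $\xi\ne0$. Write $\mathbf x_1=z\,\xi/|\xi|+\mathbf x_1^\perp$ and $y=(\mathbf x_1^\perp,\mathbf x_2,\dots,\mathbf x_m)\in\mathbb R^{md-1}$. Set
$$\Theta_y(b)=\int e^{-ibz}\,\tilde g(\xi,z,y)\,dz.$$
The variables $\mathbf x_2,\dots,\mathbf x_m$ contribute only a factor of modulus one to the integrand defining $\hat g_u(\xi)$. By Cauchy–Schwarz,
$$|\hat g_u(\xi)|^2\le\Big(\int|\Theta_y(u|\xi|)|\,dy\Big)^2\le C\int\langle y\rangle^{md}|\Theta_y(u|\xi|)|^2dy.$$
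Each set $\{u:u|\xi|\in[n,n+1]\}$ has $\omega$-measure at most $C_\omega|\xi|^{-\kappa}$. Moreover,
$$\sum_{n\in\mathbb Z}\sup_{[n,n+1]}|\Theta_y|^2\le2\int\big(|\Theta_y|^2+|\Theta_y'|^2\big)=4\pi\int\langle z\rangle^2|\tilde g|^2dz.$$
Bound $\langle y\rangle^{md}\langle z\rangle^2$ by $\langle(\mathbf x_1,\dots,\mathbf x_m)\rangle^{md+2}$, which does not depend on $\xi$. Plancherel's identity in $\mathbf x_0$ then gives
$$\iint|\xi|^\kappa|\hat g_u(\xi)|^2\,d\xi\,\omega(du)\le CC_\omega\int\langle\mathbf x\rangle^{md+2}g^2\le CC_\omega.$$

Put $k_u=g_u-g_u*\chi_\delta$. Since $|1-\hat\chi_\delta(\xi)|^2\le(\delta|\xi|)^\kappa$, we obtain $\int\|k_u\|_{L^2}^2\,d\omega\le CC_\omega\delta^\kappa$. Integrating $q$ over $\mathbf x_1,\dots,\mathbf x_m$ shows that $|g_u(x)|+|k_u(x)|\le C\langle x\rangle^{-2d}$. By Hölder's inequality,
$$\|k_u\|_1^4\le\|k_u\|_{L^2}^2\Big(\int|k_u|^{2/3}\Big)^3\le C\|k_u\|_{L^2}^2.\qquad∎$$

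### B.4 Proof of Theorem 1

Write $T=T_{s,t}$ and choose
$$\delta=e^{-aT/8},\qquad u_0=\tfrac12\delta^{\kappa/2},\qquad m=\lceil80/(\kappa a)\rceil,\qquad\alpha=\kappa a/128.$$
Then fix $p$ and $\beta$ as in Proposition 2. None of $m,\alpha,p,\beta$ depends on $T$. We first treat a single function $f$, independent of $v$, with $\int f=0$ and $\|f\|_{p,1}\le1$.

**Coarse scales.** Let $\Psi(x)=M_{s,t}x+B$ be the composition of the maps (1) over rounds $s+1,\dots,t$. Since $\int f=0$,
$$(P_{s,t}f)*\chi_\delta=\mathbb E\int f(x)\big\{\chi_\delta(\cdot-\Psi(x))-\chi_\delta(\cdot-\Psi(0))\big\}dx.$$
By Lemma 1(d), for every $v$,
$$\|(P_{s,t}f)*\chi_\delta\|_1\le C\delta^{-1}e^{-aT/4}=C\delta.\tag{6}$$

**Reduction to jets.** Cover $[1/2,1]$ by at most $C/u_0$ windows $\{v_0+\sigma u:|u|\le u_0\}$ with $v_0\in[1/2,1]$, and fix one of them. Let $\mathbf f(\mathbf x)$ be the product of $f(\mathbf x_0)$ and the uniform density of $(\mathbf x_1,\dots,\mathbf x_m)$ on the unit ball. Put $g=\mathbf P_{s,t}\mathbf f$. Since $|\mathbf f|\le Cq$, Proposition 2 gives
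$$|g|\le Ce^{\alpha T}q.\tag{7}$$
We claim that, at $v=v_0+\sigma u$ in this window,
$$\|P_{s,t}f-g_u\|_1\le C\big(|u|+e^{5T}|u|^{m+1}\big)\le Cu_0.\tag{8}$$

Write $\Psi_u$ to display the dependence on $u$. The jet recursion sends $\mathbf x$ to the Taylor polynomial of degree $m$ of $u\mapsto\Psi_u(\mathbf x(u))$. Let $\mathcal R_u(\mathbf x)$ be the Taylor remainder. Conditionally on the data and on $\mathbf x_1,\dots,\mathbf x_m$, the two measures in (8) are $(\Psi_u)_\#f$ and $(\Psi_u\circ Q)_\#f$, where
$$Q(\mathbf x_0)=\mathbf x(u)-M_{s,t}(u)^{-1}\mathcal R_u(\mathbf x)=:(I+E)\mathbf x_0+e.$$

On the complex unit disc, Lemma 1(a) gives $\|M_{s,t}\|\le e^{3T/2}$ and $\|M_{s,t}^{-1}\|\le e^{3T}$. The terms of $B=\sum_iM_{i,t}\zeta_i$ are orthogonal in $L^2$, so $\mathbb E|B|^2\le C$ by Lemma 1(b,d). For $|u|\le1/2$, Cauchy's formula bounds a Taylor remainder by $2|u|^{m+1}$ times the mean modulus on the unit circle. Therefore
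$$\mathbb E(\|E\|+|e|)\le C\big(|u|+e^{5T}|u|^{m+1}\big).$$

We also have $\|Q_\#f-f\|_1\le C(\|E\|+|e|)$. When $\|E\|+|e|\le1/2$, this follows by differentiating along the segment from the identity to $Q$. Otherwise it follows from $\|Q_\#f\|_1\le\|f\|_1$. Since $(\Psi_u)_\#$ does not increase $\|\cdot\|_1$, the first inequality in (8) holds. The second follows from $e^{5T}u_0^m\le1$.

**Fine scales.** By (6) and (8),
$$\|P_{s,t}f\|_1\le C\delta+Cu_0+\|g_u-g_u*\chi_\delta\|_1.$$
Apply Lemma 5 and (7) on each window, sum over the windows, and use Jensen's inequality. As $C_\omega\ge1$,
$$\int\|P_{s,t}f\|_1\,d\omega\le C\delta+Cu_0+Ce^{\alpha T}\big(C_\omega\delta^\kappa/u_0\big)^{1/4}\le CC_\omega e^{-\kappa aT/128}.\tag{9}$$

**Uniformity in $f$.** Let $(h_n)_{n\in\mathbb N^d}$ be the Hermite functions, and put $\tilde h_n=h_n-\chi_1\int h_n$. By the standard Hermite description of the Schwartz space, there is $k$ such that $\|\tilde h_n\|_{p,1}\le C\langle n\rangle^k$. Likewise, there is $r>d$ such that $|\int fh_n|\le C\langle n\rangle^{-k-d-1}\|f\|_{(r)}$. If $\int f=0$, then $f=\sum_n(\int fh_n)\tilde h_n$ in $L^1$. Hence
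$$\Lambda_{s,t}\le C\sum_n\langle n\rangle^{-k-d-1}\|P_{s,t}\tilde h_n\|_1.$$
Integrate against $\omega$ and apply (9) to each term. ∎

## C. Proofs for Gaussian Approximation

### C.1 Proof of Theorem 2

We first show that, for $\int f=0$ and every $k$,
$$\|\bar P_{s,t}f\|_{(k)}\le Ce^{-aT_{s,t}/3}\|f\|_{(2k+d+2)}.\tag{10}$$
If $T_{s,t}\le2$, this holds because $G_{s,t}$, its inverse and the noise covariance are bounded. If $T_{s,t}>2$, Lemma 3 with $m=0$ shows that the accumulated Gaussian noise has a density $\varphi$ with bounded Schwartz norms. Then
$$\bar P_{s,t}f=\int f(x)\{\varphi(\cdot-G_{s,t}x)-\varphi\}\,dx,$$
and (10) follows from $\|\varphi(\cdot-z)-\varphi\|_{(k)}\le C|z|\langle z\rangle^{2k}$.

Under S($\beta$) we have $\varepsilon_{s-1}\le2\varepsilon_te^{\beta T_{s,t}/2}$. If $K\beta\le c_\kappa$, it follows that
$$\sum_{s\le t}\tau_s\varepsilon_{s-1}^je^{-c_\kappa T_{s,t}}\le C\varepsilon_t^j,\qquad j\le K.\tag{11}$$
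Lemma 3 bounds all Schwartz norms of $\phi_t$. By induction on $j$, Lemma 2 with (10) and (11) gives $\|\phi_t^{(j)}\|_{(k)}\le C\varepsilon_t^j$ for every $k$ and $j\le K$.

Put $S_t=\sum_{j<K}\phi_t^{(j)}$. By construction, $P_tS_{t-1}=S_t+(P_t-\bar P_t)\phi_{t-1}^{(K-1)}$. Hence
$$f_t-S_t=P_{0,t}(f_0-\chi_1)+\sum_{s=1}^tP_{s,t}(P_s-\bar P_s)\phi_{s-1}^{(K-1)}.$$
Each operator $P_{s,t}$ here acts on a function with zero integral. Therefore, for every $v$,
$$\|f_t-S_t\|_1\le C\|f_0\|_{(r)}\Lambda_{0,t}+C\sum_{s=1}^t\tau_s\varepsilon_{s-1}^K\Lambda_{s,t}.\tag{12}$$
Theorem 1 and (11) complete the proof. ∎

### C.2 Proof of Corollary 1

Lemma 1(d) gives a unique stationary law and weak convergence to it from any start. The recursions for $\mu_t$ and $\Sigma_t$ contract, so these also converge.

By Theorem 1 and Frostman's lemma, $\sum_te^{c_\kappa T_{0,t}/2}\Lambda_{0,t}(v)<\infty$ outside a set of dimension at most $\kappa$. Fix such a $v$ and a Schwartz initial density. The signed measure $\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)$ is the image after $t$ rounds of $\mathcal L(\theta_1)-\mathcal L(\theta_0)$. The latter has a Schwartz density with zero integral, so the image has norm $O(\Lambda_{0,t})$.

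The densities of $\theta_t$ therefore converge exponentially fast in $L^1$, and their limit is a density of $\nu_v$. A general initial density is handled by approximation in $L^1$. This proves part 1.

For part 2, define $S_t$ with $K+1$ terms. Lower semicontinuity of total variation gives
$$\mathsf d_{\rm TV}(\nu_v,\mathcal N_v)\le C\varepsilon+\liminf_t\|f_t-S_t\|_1.$$
By Fatou's lemma, the last term has Lebesgue integral at most $C\varepsilon^{K+1}$. Apply Markov's inequality. ∎

### C.3 Proof of Corollary 2

It suffices to consider $\eta$ in one dyadic interval. Fix $\kappa$, and choose $K$ with $(K-1)\gamma_\eta>2$. We have $\tau_t\asymp t^{-\gamma}$ and $\bar\eta_{t-1}/\bar\eta_t=1+O(1/t)$, so S($\beta$) holds from some round $t_0$ on.

The earlier rounds are affine maps with bounded coefficients and bounded inverses. Thus $\theta_{t_0}$ has a Schwartz density, and we restart the construction at $t_0$. Since the recursions for $(\mu_t,\Sigma_t)$ contract, the restart changes them by $O(e^{-c_0T_{0,t}})$. This is smaller than any power of $t$.

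By Theorem 1 and (11), the series
$$\sum_{t>t_0}\varepsilon_t^{-1}\Big(\Lambda_{t_0,t}+\sum_{t_0<s\le t}\tau_s\varepsilon_{s-1}^K\Lambda_{s,t}\Big)$$
is integrable against every $\kappa$-regular measure. It therefore converges outside a set $\mathcal E_\kappa$ of dimension at most $\kappa$, which does not depend on the initial law. By (12), the first claim holds outside $\bigcap_n\mathcal E_{1/n}$, a set of dimension zero.

For the second claim, (3) gives $|\mu_t-\theta_\star|=O(t^{-\gamma})$. Lemma 1(c) then gives $\operatorname{Cov}\zeta_t=v^2\tau_t\Sigma_*+O(\tau_t^2)$. By (2) and the Lyapunov equation, $\Delta_t=\|\Sigma_t/\eta_t-\Sigma_\infty\|$ satisfies, for large $t$,
$$\Delta_t\le(1-c_0\tau_t)\Delta_{t-1}+O(\tau_t^2+1/t).$$
Hence $\Delta_t=O(t^{-\gamma}+t^{\gamma-1})$. The two Gaussian laws are at distance $O(\Delta_t+\eta_t^{-1/2}|\mu_t-\theta_\star|)$, which proves the claim. ∎

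### C.4 Proof of Proposition 1

*Part 1.* Put $\varepsilon=\sqrt{\eta/N}$. The standardized stationary variable is $\sum_iw_i\mathbf b_i$, where $0<w_i\le C\varepsilon$, $\sum_iw_i^2=1$ and $\sum_iw_i^3\ge c_0\varepsilon$. For $|\xi|\le2$, its characteristic function is
$$\psi(\xi)=\exp\Big(-\frac{\xi^2}2-\frac{i\xi^3}6\,\mathbb E\mathbf b^3\sum_iw_i^3+O(\varepsilon^2)\Big).$$
Thus $|\operatorname{Im}(\psi(2)\overline{\psi(1)}^2)|\ge c_0\varepsilon$. This expression vanishes for every Gaussian law, and changes by at most $6\,\mathsf d_{\rm TV}$ between two laws.

*Part 2.* This is the argument of Erdős [1939]. Put $\varrho=1-\eta=(\sqrt5-1)/2$. The stationary variable multiplied by $N/\eta$ has characteristic function $\prod_{k\ge0}\cos^N(\varrho^k\xi)$. At $\xi=2\pi\varrho^{-n}$ its modulus is at least $\prod_{j\in\mathbb Z}|\cos(2\pi\varrho^j)|^N$.

This product is positive, because no factor vanishes and $\varrho^{-n}+(-\varrho)^n$ is an integer. Hence the law has no density. A convergent series of independent discrete variables has a law of pure type [Jessen and Wintner, 1935], so the law is singular.

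*Part 3.* Let $W_t=\lceil\exp\sqrt{t+t_0}\,\rceil$ and $\bar\eta_t=1-W_{t-1}/W_t$. For large $t_0$ this sequence is decreasing, with $\bar\eta_t\sim\frac12(t+t_0)^{-1/2}$ and $\bar\eta_{t-1}/\bar\eta_t=1+O(1/(t+t_0))$. So S($\beta$) holds. At $v=1$,
$$W_t\theta_t-W_{t-1}\theta_{t-1}=\pm(W_t-W_{t-1})\in\mathbb Z.$$
Hence $\mathbb Ee^{2\pi iW_t\theta_t}=\mathbb Ee^{2\pi iW_0\theta_0}\ne0$ for all $t$. Under $\mathcal N(\mu_t,\Sigma_t)$ the same expectation tends to zero, since $W_t^2\Sigma_t\to\infty$. ∎

## D. Proof of Theorem 3

Put $\eta=v\bar\eta$ and $\tau=\varepsilon^2=\bar\eta$. In the coordinate $x=(\theta-\theta_\star)/\varepsilon$, one step is
$$F_v(x)=x-v\tau U_\varepsilon(x),\qquad U_\varepsilon(x)=\varepsilon^{-1}U(\theta_\star+\varepsilon x,Z).$$
We have $|U_\varepsilon(0)|\le C/\varepsilon$, $\|\nabla U_\varepsilon\|\le1$ and $|\nabla^2U_\varepsilon|\le C\varepsilon$. For small $\bar\eta$, the map $F_v$ is $(1-a\tau/2)$-Lipschitz. Its stationary law $\nu^v$ is therefore unique and supported in a ball of radius $C/\varepsilon$. Linearizing $U$ at $\theta_\star$ gives an LSA that satisfies A1–A2 with $N=H=1$. We take $\bar{\mathbf P}$ and $\boldsymbol\phi_t$ from this LSA.

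**Growth of the joint density.** Take $m=1$. The jet map is the $C^1$ diffeomorphism
$$\mathbf F(\mathbf x)=\big(\mathbf x_0-v_0\tau U_\varepsilon(\mathbf x_0),\ \ \mathbf x_1-v_0\tau\nabla U_\varepsilon(\mathbf x_0)\mathbf x_1-\sigma\tau U_\varepsilon(\mathbf x_0)\big).$$
Let $\mathbf P$ be its transfer operator. The map $\mathbf F$ satisfies the hypotheses of Lemma 4, which gives the second inequality in (5).

The map $\mathbf F$ differs from its linearization by at most $C\tau\varepsilon|\mathbf x|^2$. The preimages of a point $y$ under the two maps lie within $C(\tau|y|+\varepsilon)$ of $y$, and within $C\tau\varepsilon\langle y\rangle^2$ of each other. The Jacobian determinants at these points differ by at most $C\tau\varepsilon\langle y\rangle$. Together with Lemmas 2 and 3, this gives
$$|(\mathbf P-\bar{\mathbf P})\boldsymbol\phi_{t-1}|\le C\tau\varepsilon q.$$
So both inequalities in (5) hold, and Proposition 2 applies to $\mathbf P$. We use it with $\alpha=a/64$.

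The same comparison with $m=0$ gives
$$\|P\phi-\phi\|_1\le C\tau\varepsilon,\tag{13}$$
where $P$ is the transfer operator of $F_v$ and $\phi$ is the stationary Gaussian density of $\bar P$.

**Absolute continuity.** Let $X_t(u)$ be the iterate at $v=v_0+\sigma u\in[1/2,1]$, started from $\mathbf x_0+u\mathbf x_1$. Here $|u|\le1$ and $\mathbf x$ is uniform on the unit ball. The derivatives in $u$ satisfy
$$X_t'=\nabla F_v\,X'_{t-1}-\sigma\tau U_\varepsilon,$$
$$X_t''=\nabla F_v\,X''_{t-1}-v\tau\nabla^2U_\varepsilon[X'_{t-1},X'_{t-1}]-2\sigma\tau\nabla U_\varepsilon X'_{t-1}.$$
By contraction, $|X_t|+|X_t'|+|X_t''|\le C/\varepsilon$.

Let $g$ be the density of $(X_t(0),X_t'(0))$, and let $T=\tau t$. Then $g\le Ce^{\alpha T}q$. Taylor's formula and synchronous coupling show that the Wasserstein-1 distance between $\nu^v$ and $g_u$ is at most $C\varepsilon^{-1}(u^2+e^{-aT/2})$. Consequently,
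$$\|\nu^v*(\chi_\delta-\chi_{2\delta})\|_1\le\frac{C(u^2+e^{-aT/2})}{\varepsilon\delta}+\|g_u-g_u*\chi_\delta\|_1+\|g_u-g_u*\chi_{2\delta}\|_1.$$

For $\delta\le1/2$, use windows $|u|\le\delta^{2/3}$ and choose $t$ with $e^{-aT/2}\asymp\delta^{4/3}$. Then $e^{\alpha T}\asymp\delta^{-1/24}$. Lemma 5 with $\kappa=1$, summed over the windows as in (9), gives
$$\int_{1/2}^1\|\nu^v*(\chi_\delta-\chi_{2\delta})\|_1\,dv\le C\varepsilon^{-1}\delta^{1/3}+C\delta^{-1/24}\delta^{1/12}\le C\varepsilon^{-1}\delta^{1/24}.$$
This is summable over dyadic $\delta$. For almost every $v$, the mollifications of $\nu^v$ therefore converge in $L^1$, so $\nu^v$ has a density. Moreover,
$$\int_{1/2}^1\|\nu^v-\nu^v*\chi_\delta\|_1\,dv\le C\varepsilon^{-1}\delta^{1/24}.\tag{14}$$
Covering $(0,\eta_*]$ by dyadic intervals proves the first claim.

**The rate.** Take $\delta=\varepsilon^{48}$, so that the right side of (14) is $C\varepsilon$. Take $T$ to be a large constant multiple of $\log(1/\varepsilon)$. Coupling gives
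$$\|(\nu^v-P^t\phi)*\chi_\delta\|_1\le C(\varepsilon\delta)^{-1}e^{-aT/2}\le C\varepsilon.$$
By (13), $\|P^t\phi-\phi\|_1\le CT\varepsilon$. Also $\|\phi*\chi_\delta-\phi\|_1\le C\delta$. Finally, the Lyapunov equation shows that the covariance of $\phi$ is $v\Sigma_\infty+O(\tau)$. Adding these bounds and returning to the coordinate $\theta$ completes the proof. ∎
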